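\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\uccrl}{\textsc{UCCRL}}
\newcommand{\agg}{^{\rm agg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\tl}{\tilde{\lambda}}

\title{A Short Proof of the Regret Bound for\\ Undiscounted Continuous Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Ortner and Ryabko for the algorithm \uccrl\
in continuous state space. The proof charges the estimation error, the random fluctuations
and the cost of changing policy to a single sum of confidence widths.
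It keeps the original assumptions and confidence intervals, gives explicit constants,
and quotes no result beyond Hoeffding's lemma.
\end{abstract}

\section{Introduction}

A learner in a continuous state space may never see the same state twice, so its experience
has to be carried over from nearby states. When rewards and transitions are H\"older continuous,
one can do this by discretizing the space and acting optimistically on the result.
For bandit problems this approach is analyzed in~\cite{kleinberg}.
For Markov decision processes (MDPs) without discounting or resets, Ortner and Ryabko~\cite{or}
combined it with the algorithms UCRL2~\cite{joa} and REGAL~\cite{regal}.
They showed that the resulting algorithm \uccrl\ has regret
$\tilde O(T^{(2+\alpha)/(2+2\alpha)})$ after $T$ steps, where $\alpha$ is the H\"older exponent.

Their proof is an adaptation of the analysis of UCRL2. It treats separately the reward noise,
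the transition noise, the episodes in which a confidence interval fails, the number of episodes,
and the sum of the confidence widths. For these steps, and for merging the resulting terms,
it relies on Section~4 and Appendices C.1--C.4 of~\cite{joa}.
The later work we know of changes the algorithm. Better rates for smoother transitions are
obtained in~\cite{lor} by kernel density estimation. The rate of~\cite{or} is recovered
in~\cite{qian} for an implementable algorithm, using span-truncated value iteration and
auxiliary MDPs. For finite MDPs there are streamlined analyses in the style of
UCRL2~\cite{ouyang,ls}, which still need a separate count of the episodes, as well as
sharper bounds that require variance estimates~\cite{fruit,zamir}.
\medskip

Here we prove the bound for \uccrl\ itself. Three observations make the argument short.
First, every completed episode contributes at least~$1$ to the sum $W$ of the normalized
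confidence widths, and $W\geq\sqrt T$. So $W$ already pays for the policy changes and for the noise.
This removes the logarithmic bound on the number of episodes and leaves no lower order terms to merge.
Second, one deviation inequality covers all the randomness, so that the rest of the proof is deterministic.
Third, replacing the optimistic bias by its supremum on each interval turns the Poisson equation
into an inequality that involves only aggregated transition probabilities. Hence no auxiliary MDP is needed.

The basic scheme of optimism, Poisson equation and telescoping is that of~\cite{joa,regal,or}.
We also borrow the use of one failure event for all times from~\cite{ls,fruit}, the summation
of widths visit by visit from~\cite{ouyang}, and the union bound over subsets from~\cite{weissman}.
That aggregated samples call for martingale arguments is stressed in~\cite{qian,starre},
and bounding values by their extremes over blocks of states is an old idea in aggregation, cf.~\cite{givan}.
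We have not seen the episodes charged to $W$ before, nor the blockwise supremum applied to the optimistic bias.

\section{Preliminaries}

Let $M$ be an MDP with state space $[0,1]$ and $A$ actions. At step $t$ the learner is in
state~$s_t$, chooses an action~$a_t$, receives a reward $r_t\in[0,1]$ with mean $r(s_t,a_t)$,
and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. We write $\E_t$ for the expectation given the history
up to and including the choice of~$a_t$. All functions and all choices of the learner are taken
to be measurable. As in~\cite{or}, the following holds for some $L,\alpha>0$, all states $s,s'$
and all actions~$a$.

\begin{assumption}\label{ass:r}
$|r(s,a)-r(s',a)|\leq L|s-s'|^\alpha$.
\end{assumption}

\begin{assumption}\label{ass:p}
$\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\leq L|s-s'|^\alpha$.
\end{assumption}

Also as in~\cite{or}, $M$ has an optimal policy $\pi^*$ whose average reward $\rho^*=\rho^*(M)$
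is the same from every state and whose \emph{bias} $\lambda$ satisfies the \emph{Poisson equation}
\begin{equation}\label{eq:poisson}
 \rho^*+\lambda(s)=r(s,\pi^*(s))+\int\lambda(s')\,p(ds'|s,\pi^*(s)).
\end{equation}
The \emph{bias span} is $H(M):=\sup\lambda-\inf\lambda$. Adding a constant to $\lambda$
preserves~\eqref{eq:poisson}, so we normalize every bias to have infimum~$0$.
The \emph{regret} after $T$ steps is $R_T:=\sum_{t=1}^T(\rho^*-r_t)$.

Cut $[0,1]$ into $n$ intervals $I_1,\dots,I_n$ of length $1/n$, and let $I(s)$ be the one
containing~$s$. For a distribution $q$ on $[0,1]$ put $q\agg:=(q(I_1),\dots,q(I_n))$.
If $h$ takes values in $[0,H]$ and is constant on each interval, then
\begin{equation}\label{eq:tv}
 \|q_1\agg-q_2\agg\|_1=2\max_B|q_1(B)-q_2(B)|,\qquad
 \int h\,dq_1-\int h\,dq_2\leq\tfrac H2\,\|q_1\agg-q_2\agg\|_1,
\end{equation}
where $B$ ranges over the $2^n$ unions of intervals. Both facts follow by considering the
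union of those $I_j$ with $q_1(I_j)>q_2(I_j)$.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} restates \uccrl. We call a pair $c=(I_j,a)$ a \emph{cell}, and say that
step $t$ visits the cell $c_t:=(I(s_t),a_t)$. The confidence intervals are exactly those
of~\cite{or}, written with the abbreviations
\[
 \eps:=Ln^{-\alpha},\qquad \ell_t:=7\log(2nAt/\delta),\qquad \ell'_t:=28\,n\log(2At/\delta).
\]

\begin{algorithm}[ht]
\caption{\uccrl\ \cite{or}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta\in(0,1)$, number of intervals $n$, span bound $H$, H\"older parameters $L,\alpha$.
\FOR{episodes $k=1,2,\dots$}
\STATE $\rhd$ Let $t_k$ be the current step. For each cell $c$, let $N_k(c)$ be the number of
 visits before $t_k$, and $N_k^+(c):=\max\{1,N_k(c)\}$. Let $\hat r_k(c)$ and $\hat p_k(\cdot|c)$ be
 the mean reward and the empirical next-state distribution of these visits
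 (any reward and distribution if there are none).
\STATE $\rhd$ Let $\sM_k$ consist of the MDPs $\tilde M$ with $H(\tilde M)\leq H$ such that
 for all $s,a$ and $c=(I(s),a)$,
 \begin{align}
  |\tilde r(s,a)-\hat r_k(c)|&\leq\eps+\sqrt{\ell_{t_k}/(2N_k^+(c))},\label{eq:cr}\\
  \|\tilde p\agg(\cdot|s,a)-\hat p_k\agg(\cdot|c)\|_1&\leq\eps+\sqrt{2\ell'_{t_k}/N_k^+(c)}.\label{eq:cp}
 \end{align}
\STATE $\rhd$ Choose $\tilde M_k\in\sM_k$ maximizing $\tilde\rho_k:=\rho^*(\tilde M_k)$, with rewards
 $\tilde r_k$, transitions $\tilde p_k$, optimal policy $\tilde\pi_k$ and bias $\tl_k$.
\STATE $\rhd$ Follow $\tilde\pi_k$. End the episode when the cell $c$ about to be visited
 already has $N_k^+(c)$ visits in this episode.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Section~3 of~\cite{or}, the optimistic pair $\tilde M_k,\tilde\pi_k$ is taken to be the
extension of a discretized MDP and policy. By~\eqref{eq:poisson}, its bias is then constant on
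each interval. We need less than this. Define the \emph{envelope}
\[
 h_k(s):=\sup_{x\in I(s)}\tl_k(x)\ \in[0,H].
\]
All we use is that for each step $t$ of episode $k$ there is a state $x_t$ with
\begin{equation}\label{eq:rep}
 x_t\in I(s_t),\qquad a_t=\tilde\pi_k(x_t),\qquad \tl_k(x_t)\geq h_k(s_t)-2H\eps.
\end{equation}
For the choice made in~\cite{or}, this holds with $x_t=s_t$.

The reason for working with~\eqref{eq:rep} is that the existence of a discretized maximizer
over $\sM_k$ is asserted in~\cite{or} without proof. Property~\eqref{eq:rep} can be met for
\emph{any} maximizer: in each interval pick a state where $\tl_k$ is within $2H\eps$ of its
supremum, and play the action of that state throughout the interval. In case no maximizer exists,
we also allow $\tilde\rho_k$ to fall short of the supremum over $\sM_k$ by~$\eps$.
The theorem below covers all these implementations.

\section{Regret Bounds}

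The following is Theorem~4 of~\cite{or} with explicit constants.

\begin{theorem}\label{thm}
Let $M$ satisfy Assumptions~\ref{ass:r} and~\ref{ass:p}, and let $H\geq\max\{1,H(M)\}$.
With probability at least $1-\delta$, \uccrl\ with inputs $n$ and $H$ satisfies, for all $T\geq2$,
\begin{equation}\label{eq:thm}
 R_T\leq 120\,nH\sqrt{AT\log(T/\delta)}+6\,HLn^{-\alpha}T.
\end{equation}
In particular, for $n=\lceil T^{1/(2+2\alpha)}\rceil$,
\begin{equation}\label{eq:rate}
 R_T\leq H\Big(240\sqrt{A\log(T/\delta)}+6L\Big)\,T^{(2+\alpha)/(2+2\alpha)}.
\end{equation}
If no bound on $H(M)$ is available, this $n$ and the input $H=\log T$ give regret
$\tilde O(T^{(2+\alpha)/(2+2\alpha)})$.
\end{theorem}

The normalization $H\geq1$ is implicit in~\cite{or}, whose proof ends with the factors $4H+1$
and $H+1$. For an input with $H(M)\leq H<1$, our proof gives the bounds with $1$ in place of~$H$.
With the likewise implicit $L\geq1$, the factor before the power of $T$ in~\eqref{eq:rate}
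is at most a constant times $HL\sqrt{A\log(T/\delta)}$, which is the form stated there.

\begin{remark}[\textbf{other state spaces}]
The proof uses the assumptions only to ensure that $r$ and $p\agg$ vary by at most $\eps$ on
each cell. It therefore applies to any finite partition of a state space with this property.
Cutting $[0,1]^d$ into $n^d$ cubes with $n=\lceil T^{1/(2d+2\alpha)}\rceil$ gives the bound
$\tilde O(T^{(2d+\alpha)/(2d+2\alpha)})$ of~\cite{or}.
\end{remark}

\begin{remark}[\textbf{H\"older continuous candidates}]
Nothing changes in the proof if $\sM_k$ is restricted to MDPs satisfying
Assumptions~\ref{ass:r} and~\ref{ass:p}. Suppose that, in addition, $\tilde\pi_k$ maximizes the
right-hand side of its Poisson equation over the actions. Then $\tl_k$ is a maximum of functions
that vary by at most $\eps+H\eps/2$ on each interval. So~\eqref{eq:rep} holds with $x_t=s_t$,
and the policy need not be discretized.
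\end{remark}

\begin{remark}[\textbf{arbitrary maximizers}]
Some convention on the policy, such as that of~\cite{or} or the weaker~\eqref{eq:rep}, is necessary.
Let $M$ have uniform transitions and two actions paying $0$ and~$1$. Let $\tilde M$ have the same
rewards, but transitions uniform on the midpoints of the intervals. Then $\tilde M\in\sM_k$
whenever $M\in\sM_k$. The policy that takes the paying action only at the midpoints has average
reward~$1$ and bias span~$1$ in~$\tilde M$. In $M$ it almost surely earns nothing after the first step.
\end{remark}

\section{Proof of Theorem~\ref{thm}}

We first fix an event of probability at least $1-\delta$. On this event we bound the regret of
a single step, and then sum over the steps.

\subsection{A Single Good Event}

\begin{lemma}\label{lem}
Fix $t\geq1$ and $\ell>0$. For $u\leq t$, let $b_u\in\{0,1\}$ be determined by the history up
to~$a_u$, and $Y_u\in[0,1]$ by the history up to~$s_{u+1}$. Put $N:=\sum_{u\leq t}b_u$ and
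$S:=\sum_{u\leq t}b_u(Y_u-\E_uY_u)$. Then $|S|\leq\sqrt{N\ell/2}$ with probability at least $1-2te^{-\ell}$.
\end{lemma}

\begin{proof}
Hoeffding's lemma~\cite{hoeffding} states that $\E e^{\eta(Y-\E Y)}\leq e^{\eta^2/8}$ for any
random variable $Y\in[0,1]$ and any real~$\eta$. Applying it conditionally for $u=t,\dots,1$
gives $\E\exp(\eta S-\eta^2N/8)\leq1$. On the event $\{N=j,\ \pm S>\sqrt{j\ell/2}\}$, the exponent
exceeds $\ell$ for $\eta=\pm\sqrt{8\ell/j}$. By Markov's inequality this event has probability
at most~$e^{-\ell}$. Sum over both signs and $j=1,\dots,t$, noting that $S=0$ if $N=0$.
\end{proof}

For a step $u$ in episode $k$, let $Z_u:=r_u+h_k(s_{u+1})\in[0,2H]$. Both $k$ and $h_k$ are
known when $a_u$ is chosen. For every $t\geq1$, apply Lemma~\ref{lem} to
\begin{enumerate}
\item[(a)] $Y_u=r_u$, $b_u=\mathbf 1\{u<t,\,c_u=c\}$ and $\ell=\ell_t$, for each cell $c$;
\item[(b)] $Y_u=\mathbf 1\{s_{u+1}\in B\}$, the same $b_u$ and $\ell=\ell'_t$, for each cell $c$
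  and each union of intervals~$B$;
\item[(c)] $Y_u=Z_u/(2H)$, $b_u=1$ and $\ell=\ell_t$.
\end{enumerate}
From $n\leq2^{n-1}$ we get $\ell_t\leq\ell'_t/4$. As also $n\log2\leq\ell'_t/28$, we have
$2^ne^{-\ell'_t}\leq e^{-\ell_t}$. So the probability that any of these bounds fails is at most
\[
 \sum_{t\geq1}3nA\cdot2t\,e^{-\ell_t}\leq\sum_{t\geq1}\frac{3\delta}{(2t)^6}<\delta.
\]
From now on assume that all of them hold.

Then $M\in\sM_k$ for every~$k$. Indeed, for an unvisited cell the right-hand sides
of~\eqref{eq:cr} and~\eqref{eq:cp} exceed $1$ and $2$, respectively. For a visited cell $c=(I(s),a)$,
let $\bar r$ and $\bar p$ be the averages of $r(s_u,a)$ and $p(\cdot|s_u,a)$ over its visits $u<t_k$.
By (a), (b) with $t=t_k$ and by~\eqref{eq:tv}, the distances $|\hat r_k(c)-\bar r|$ and
$\|\hat p_k\agg(\cdot|c)-\bar p\agg\|_1$ are at most the square roots in~\eqref{eq:cr} and~\eqref{eq:cp}.
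Since all these $s_u$ lie in $I(s)$, Assumptions~\ref{ass:r} and~\ref{ass:p} put $\bar r$ and
$\bar p\agg$ within $\eps$ of $r(s,a)$ and $p\agg(\cdot|s,a)$.

\subsection{The Regret of a Single Step}

Let $t\leq T$ be a step of episode~$k$, and call $w_t:=N_k^+(c_t)^{-1/2}$ its \emph{width}.
With $\beta:=\sqrt{2\ell'_T}$, the right-hand sides of~\eqref{eq:cr} and~\eqref{eq:cp} for the
cell $c_t$ are both at most $d_t:=\eps+\beta w_t$. We have
\begin{align*}
 \rho^*+h_k(s_t)-3H\eps
 &\leq\tilde\rho_k+\tl_k(x_t)\\
 &\leq\tilde r_k(x_t,a_t)+\int h_k(s')\,\tilde p_k(ds'|x_t,a_t)\\
 &\leq r(s_t,a_t)+2d_t+\int h_k(s')\,p(ds'|s_t,a_t)+Hd_t
 \ \leq\ \E_tZ_t+3Hd_t.
\end{align*}
The first line uses~\eqref{eq:rep} and $\rho^*\leq\tilde\rho_k+\eps$, which holds as $M\in\sM_k$.
The second is the Poisson equation of $\tilde M_k$ at~$x_t$, together with $\tl_k\leq h_k$.
For the third, $(x_t,a_t)$ and $(s_t,a_t)$ belong to the same cell and both MDPs are in~$\sM_k$.
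So the two rewards differ by at most $2d_t$, as do the two aggregated distributions,
and~\eqref{eq:tv} applies to~$h_k$. Subtracting $Z_t=r_t+h_k(s_{t+1})$ from both sides and rearranging,
\begin{equation}\label{eq:step}
 \rho^*-r_t\leq\big(h_k(s_{t+1})-h_k(s_t)\big)+\big(\E_tZ_t-Z_t\big)+3H\beta w_t+6H\eps.
\end{equation}

\subsection{Summing over Steps}

Sum~\eqref{eq:step} over $t\leq T$, and let $W:=\sum_{t\leq T}w_t$.
Since $w_t\geq1/\sqrt T$, we have $W\geq\sqrt T\geq1$.

The first bracket telescopes to at most $H$ per episode. A completed episode $k$ has visited
some cell $c$ exactly $N_k^+(c)$ times, and these visits alone contribute $N_k^+(c)^{1/2}\geq1$ to~$W$.
Hence at most $W+1\leq2W$ episodes start by step~$T$. As $\beta\geq4$, the first bracket
contributes at most $H\beta W/2$. By~(c), the second contributes at most
$H\sqrt{2T\ell_T}\leq H\beta W/2$. Thus
\begin{equation}\label{eq:W}
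 R_T\leq4H\beta W+6H\eps T.
\end{equation}

If step $t$ of episode $k$ is the $i$-th visit to its cell overall, the stopping rule gives
$i\leq2N_k^+(c_t)$, that is, $w_t\leq\sqrt{2/i}$. Let $T_c$ be the number of visits to $c$ up to
step~$T$. By the Cauchy--Schwarz inequality over the $nA$ cells,
\[
 W\leq\sum_c\sum_{i=1}^{T_c}\sqrt{2/i}\leq\sum_c\sqrt{8T_c}\leq\sqrt{8nAT}.
\]
For $T\geq2A$ we have $\beta^2\leq112\,n\log(T/\delta)$, so~\eqref{eq:W} gives~\eqref{eq:thm}
because $4\sqrt{8\cdot112}<120$. For $2\leq T<2A$, the trivial bound $R_T\leq T\leq\sqrt{2AT}$
already implies~\eqref{eq:thm}.

Substituting $T^{1/(2+2\alpha)}\leq n\leq2T^{1/(2+2\alpha)}$ gives~\eqref{eq:rate}.
Finally, take the input $H=\log T$. If $\log T\geq\max\{1,H(M)\}$, then~\eqref{eq:rate} applies.
Otherwise $R_T\leq T<e^{\max\{1,H(M)\}}$, which does not depend on~$T$. \qed

\section{Outlook}

Inequality~\eqref{eq:W} shows where the factor $n$ in the regret comes from. One factor $\sqrt n$
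is in $W$ and reflects the number of cells. The other is in $\beta$ and is built into the
confidence sets~\eqref{eq:cp}. For finite MDPs, other algorithms avoid the second factor in the
leading term~\cite{zamir}, and it would be interesting to achieve this with a proof as short as
the present one. We have also left open whether, under the span constraint, the optimistic value
is always attained by a discretized MDP. Our proof does not depend on the answer.

\end{document}
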